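# Shapley Value Dichotomies for Aggregates over Constant-Free Conjunctive Queries with Self-Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value is a standard way to quantify how much a database fact contributes to a query result. Standke and Kimelfeld (2025) determined when it can be computed in polynomial time for min, max, count-distinct, average and quantile over a conjunctive query (CQ), provided that the CQ has no self-joins. We remove this restriction for constant-free queries.

For each of these aggregate functions, and for sum, we prove a decidable dichotomy in data complexity over all constant-free CQs. Either the Shapley value is computable in polynomial time for every polynomial-time value function that is localized (determined by one atom), or it is $\mathrm{FP}^{\#\mathrm P}$-complete for some such function. The dichotomy also holds for each choice of the atom separately, and it extends to cross products of unions of connected constant-free CQs. Min, max and count-distinct still share one frontier, but the hierarchical classes no longer describe the frontiers. Our main tool is a dichotomy for generating functions of answer counts.

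## 1 Introduction

A common way to explain the result of a database query is to score each fact by its contribution. The Shapley value [13] provides such a score by treating the facts as players in a cooperative game whose utility is the query result. Livshits, Bertossi, Kimelfeld and Sebag [10] began the study of its complexity, with the aim of separating the queries that admit a polynomial-time algorithm from the #P-hard ones.

This paper concerns aggregate queries $\alpha\circ\tau\circ Q$. Here $Q$ is a conjunctive query (CQ), the *value function* $\tau$ assigns a number to each answer, and $\alpha$ aggregates these numbers. The function $\tau$ is *localized* if it is determined by one atom of $Q$. The *tractability frontier* of $\alpha$ consists of the queries for which the Shapley value is tractable under every localized $\tau$.

For CQs without self-joins, the frontiers are known. For sum, the frontier is the class of ∃-hierarchical CQs [10]. Standke and Kimelfeld [14] showed that it is the class of all-hierarchical CQs for min, max and count-distinct; the algorithm for min and max also follows from Abramovich et al. [1]. They further showed that it is the class of q-hierarchical CQs [2] for average and quantile, and a smaller class for has-duplicates. Among the directions they leave open are self-joins, constant-free unions of connected CQs, and a classification that accounts for the atom on which $\tau$ is localized. The classification of HAVING queries over probabilistic databases by Ré and Suciu [12] also excludes self-joins.

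The closest results that allow self-joins concern Boolean queries. Dalvi and Suciu [6] classified unions of CQs over probabilistic databases, and Kenig and Suciu [9] showed that the probabilities $0,\frac12,1$ suffice for hardness. Bienvenu, Figueira and Lafourcade [3] transferred this dichotomy to the Shapley value of constant-free unions of connected CQs. Two things prevent a direct application to aggregates. A value function acts like a deterministic relation, whereas these lower bounds allow every relation to be uncertain. Moreover, averages and quantiles depend on the number of answers.

**Contributions.** We prove a decidable dichotomy for min, max, count-distinct, average, every fixed rational quantile, and sum over all constant-free CQs, with arbitrary self-joins (Theorem 2.1). Thus, for constant-free queries, the dichotomies of [14, Theorems 4.1 and 5.1] extend to self-joins. The theorem also covers cross products of unions of connected constant-free CQs, and it classifies each localization atom separately. We do not treat has-duplicates or queries with constants.

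Each frontier is determined by a decidable property, *safety*, of certain generating functions. The table shows these functions for a connected CQ. In it, $N$ is the number of answers, $N_U$ is the number of answers that get the value 1 from a 0/1 value function, and $z$ is a formal variable.

| Aggregate | Without self-joins [10, 14] | With self-joins: safety of |
|---|---|---|
| sum | ∃-hierarchical | $N_U$ |
| min, max, count-distinct | all-hierarchical | the indicator of $N_U>0$ |
| average | q-hierarchical | $N_U\,z^{N}$ |
| $q_1/q_2$-quantile | q-hierarchical | $z^{q_2N_U-q_1N}$ |

A new criterion is necessary. We exhibit a CQ that is not all-hierarchical but is tractable for min, max and count-distinct, and a q-hierarchical CQ that is hard for average and quantile.

The proof splits a generating function into pieces that are multiplicative over disjoint unions, and shows that each piece can be isolated with a Shapley oracle. If every group of facts that interact in a piece shares a constant, we fix that constant and recurse. Otherwise, the interaction can be stretched over an arbitrarily long distance. Substituting roots of unity for the formal variables then produces a hard spin system with finitely many states.

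Several ingredients come from earlier work:

- The alternation between Möbius inversion and independent products follows Dalvi and Suciu [6], as does the use of long zigzag gadgets.
- Deriving a nonzero determinant from irreducibility, and keeping it nonzero with three probability values, follows Kenig and Suciu [9].
- Reading spins off a gluing operation is in the spirit of Freedman, Lovász and Schrijver [8].
- Our interpolation for spin systems follows Dyer and Greenhill [7], and the passage from Shapley values to counting adapts [3, 10].

The only hardness result that we import is the theorem of Bulatov and Grohe [4].

**Organization.** Section 2 defines the problem and states the main theorem. Section 3 develops the machinery, which Section 4 applies to count-distinct, min and max, and Section 5 to average and quantile. Section 6 gives the two examples, and Section 7 concludes. The appendices contain the proofs of the general hardness result and of decidability.

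## 2 Preliminaries

**Databases.** We fix a schema whose relations have positive arity, and let $r_0$ be the largest arity. The set $\mathsf{Const}$ of constants consists of the binary strings. A database is a finite set of facts, and $\mathrm{const}(f)$ is the set of constants in a fact $f$. An input database $D$ is partitioned into endogenous facts $D^{\mathsf n}$ and exogenous facts $D^{\mathsf x}$. We write $[\,\cdot\,]$ for the 0/1 indicator of a condition.

**The Shapley value.** Let $F$ map databases to numbers or to Laurent polynomials. For $f\in D^{\mathsf n}$, define

$$\mathrm{Shapley}(f,F)[D]=\sum_{E\subseteq D^{\mathsf n}\setminus\{f\}}\frac{|E|!\,(|D^{\mathsf n}|-|E|-1)!}{|D^{\mathsf n}|!}\Big(F(D^{\mathsf x}\cup E\cup\{f\})-F(D^{\mathsf x}\cup E)\Big).$$

We also use the expectation of $F$ when each endogenous fact is kept with probability $p$. We regard it as a polynomial in $p$:

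$$\mathbb EF[D]=\sum_{E\subseteq D^{\mathsf n}}p^{|E|}(1-p)^{|D^{\mathsf n}\setminus E|}F(D^{\mathsf x}\cup E).$$

Let $D^{+f}$ be $D$ with $f$ made exogenous, and let $D^{-f}$ be $D$ without $f$. The beta integral gives Owen's formula [11]:

$$\mathrm{Shapley}(f,F)[D]=\int_0^1\big(\mathbb EF[D^{+f}]-\mathbb EF[D^{-f}]\big)\,dp. \tag{1}$$

For a fixed $F$, we denote the problems of computing these two quantities by $\mathrm{Sh}(F)$ and $\mathrm{Exp}(F)$. All reductions are polynomial-time Turing reductions. By (1), $\mathrm{Sh}(F)$ reduces to $\mathrm{Exp}(F)$.

**Conjunctive queries.** CQs have set semantics and may repeat relation names. Head variables are distinct and occur in the body. A CQ is *connected* if its atoms are connected through shared variables.

A CQ is *all-hierarchical* if the atom sets of any two variables are nested or disjoint, and *∃-hierarchical* if this holds for the existential variables. An all-hierarchical CQ is *q-hierarchical* if the atom set of a free variable is never strictly contained in that of an existential one.

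A query is *admissible* if it is a cross product $Q=Q_0\times\dots\times Q_m$ in which each factor is a finite union of connected constant-free CQs with a common head. Different factors have disjoint variables but may share relation names. Every constant-free CQ is admissible, with its connected components as factors.

**Aggregate queries.** A *value function* $\tau$ maps answer tuples to rational numbers and is computable in polynomial time. The query $\alpha\circ\tau\circ Q$ applies $\alpha$ to the bag of the values $\tau(\vec t)$ for $\vec t\in Q(D)$. Following [14], we set $\alpha(\emptyset)=0$. For a rational $q\in(0,1)$, the quantile $\mathsf{Qnt}_q$ of a bag $x_1\ge\dots\ge x_n$ is $\frac12(x_{\lceil qn\rceil}+x_{\lfloor qn\rfloor+1})$. Count-distinct is denoted by $\mathsf{CDist}$.

A *location* of $Q$ is a nonempty tuple $\vec y$ of distinct free variables of one factor, such that every CQ of that factor has an atom containing all of $\vec y$. A value function is *localized at* $\vec y$ if it depends only on the values of $\vec y$. It is *localized* if it is constant or localized at some location. For CQs, this is the notion of [14].

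**Theorem 2.1 (Main theorem).** *Let $\alpha\in\{\mathsf{Min},\mathsf{Max},\mathsf{CDist},\mathsf{Avg},\mathsf{Qnt}_q,\mathsf{Sum}\}$, with $q\in(0,1)$ rational. There is an algorithm that classifies every admissible query $Q$, and in particular every constant-free CQ, as safe or unsafe for $\alpha$, such that:*

1. *If $Q$ is safe, then $\mathrm{Sh}(\alpha\circ\tau\circ Q)$ is solvable in polynomial time for every localized $\tau$.*
2. *If $Q$ is unsafe, then $\mathrm{Sh}(\alpha\circ\tau\circ Q)$ is $\mathrm{FP}^{\#\mathrm P}$-complete for some localized $\tau$ that takes at most two values.*

*The same holds for pairs $(Q,\vec y)$, where $\vec y$ is a location and $\tau$ is localized at $\vec y$. The classifications for $\mathsf{Min}$, $\mathsf{Max}$ and $\mathsf{CDist}$ coincide.*

After clearing a common denominator of polynomial bit length, each of these Shapley values is a sum of polynomial-time computable integers indexed by subsets. It is therefore in $\mathrm{FP}^{\#\mathrm P}$, and completeness requires only #P-hardness.

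## 3 General Machinery

We first prove a dichotomy for a class of generating functions, which we call weights. We then give a template for applying it to an aggregate function.

### 3.1 Weights

Fix $\ell\ge1$. From now on, every database carries a *marking*, which is a finite set $U\subseteq\mathsf{Const}^\ell$ of *marked* tuples. Subsets of a database inherit its marking, and marks are never players. A *pattern* is a CQ, possibly with constants, together with conditions $\vec t\in U$, where the terms of each $\vec t$ occur together in one atom. A pattern therefore sees only the marks of tuples that lie within a single fact.

Let $C$ be a finite set of constants, and fix the marks on $C^\ell$. Constants not in $C$ are *outer*. A fact is *outer* if it has an outer constant and *inner* otherwise. A database is outer if all its facts are. The *sum* $Y\oplus Y'$ of two outer databases over $C$ is their union, marks included, after renaming their outer constants apart.

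A *$C$-pattern* is a pattern whose constants lie in $C$ and whose variables range over outer constants only. A connected $C$-pattern with a variable in each atom is a *test* if it is Boolean, and a *counter* otherwise. We identify tests and counters with their numbers of answers. By connectivity, a test holds in $Y\oplus Y'$ exactly when it holds in $Y$ or in $Y'$, and counters add up under $\oplus$.

A *$C$-polynomial* is a polynomial with integer coefficients in tests, counters and the indicators of inner facts. Its *counter-free part* is obtained by setting all counters to zero. Each monomial counts the answers of a $C$-pattern, so a $C$-polynomial has the form $H(D)=\sum_ic_i|\varphi_i(D)|$. The *width* of $H$ is the largest arity of a $\varphi_i$. For $C'\supseteq C$, let $H^{C'}(D)$ be the same sum, counting only the answers whose entries all lie in $C'$.

**Lemma 3.1.** *Let $H$ be a $C$-polynomial.*

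1. *Let $C'\supseteq C$ be finite, and fix the marks on $(C')^\ell$. Then $H$ can be effectively rewritten as a $C'$-polynomial whose counter-free part is $H^{C'}$. If $H$ has no counters, neither does the rewriting.*
2. *With $B$ ranging over the sets of at most $\mathrm{width}(H)$ outer constants of $D$,*
$$H(D)=\sum_B\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}H^{C\cup B'}(D).$$

*Proof.* It suffices to treat a single $C$-pattern. For (1), classify its answers according to which free variables take which values in $C'\setminus C$. Each class is a finite union of answer sets of $C'$-patterns whose head consists of the remaining free variables. There is one such pattern for each way of sending some existential variables into $C'\setminus C$.

These answer sets are closed under intersection. By inclusion–exclusion (as in [5]), the size of the class is an integer combination of answer counts of $C'$-patterns with that head. Each such count is a product of indicators of inner facts, fixed marks, and one test or counter per connected component. A counter occurs exactly when the head is nonempty, that is, when the answers in the class are not contained in $C'$.

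For (2), the inner sum counts the answers whose set of entries is exactly $B$. ∎

A *frame* is a triple $\Gamma=(C,U_C,r)$. A *$\Gamma$-database* has the marks $U_C$ on $C^\ell$ and at most $r$ distinct outer constants in each fact. The base frame $\Gamma_0=(\emptyset,\emptyset,r_0)$ admits all databases. We write $\mathrm{Sh}_\Gamma$ and $\mathrm{Exp}_\Gamma$ for the problems restricted to $\Gamma$-databases.

A *weight* over $\Gamma$ is a function

$$F=H\,z^P=H\,z_1^{P_1}\cdots z_d^{P_d},$$

where $d\ge0$, the $z_j$ are formal variables, and $H,P_1,\dots,P_d$ are $C$-polynomials. The weight is *basic* if $H$ is a product of factors $1-\beta$ with $\beta$ a test, and each $P_j$ is an integer linear combination of counters. A basic weight $K$ ignores inner facts. It satisfies $K(\emptyset)=1$ and $K(Y\oplus Y')=K(Y)K(Y')$.

The notion of safety in the next theorem is defined in Section 3.4.

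**Theorem 3.2.** *Let $F$ be a weight over $\Gamma_0$. If $F$ is safe, then $\mathrm{Exp}(F)$ and $\mathrm{Sh}(F)$ are solvable in polynomial time. Otherwise, $\mathrm{Sh}(F)$ is #P-hard. Safety is decidable.*

### 3.2 Decomposition into Basic Weights

Let $F=Hz^P$ be a weight over $\Gamma$, and fix a set $X$ of inner facts. The *type* of an outer $\Gamma$-database $Y$ is the set of tests of $F$ that hold in $Y$. Let $n(Y)$ be the vector of the values of the counters of $F$. If $Y$ has type $T$, then

$$F(X\cup Y)=H_T(n(Y))\,z^{P_T(n(Y))},$$

where $H_T$ and $P_T$ arise by substituting the truth values given by $X$ and $T$.

Let $\mathcal L$ be the set of types that occur, ordered by inclusion, and let $\mu$ be its Möbius function. For $S\in\mathcal L$, define

$$\chi_S(Y)=[\mathrm{type}(Y)\subseteq S]=\prod_{\beta\notin S}(1-\beta(Y)),\qquad \Lambda_S=\mathrm{span}_{\mathbb Q}\{n(Y):\chi_S(Y)=1\}.$$

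Let $\mathcal P_S$ be the set of distinct restrictions to $\Lambda_S$ of the maps $P_T$ with $S\subseteq T\in\mathcal L$. For $R\in\mathcal P_S$, let $H_{S,R}$ be the restriction to $\Lambda_S$ of $\sum_T\mu(S,T)H_T$, where $T\supseteq S$ ranges over the types for which $P_T$ restricts to $R$. Möbius inversion gives

$$F(X\cup Y)=\sum_{S\in\mathcal L}F_S(Y),\qquad F_S(Y)=\chi_S(Y)\sum_{R\in\mathcal P_S}H_{S,R}(n(Y))\,z^{R(n(Y))}. \tag{2}$$

The vectors $v\in\Lambda_S$ with $R(v+\cdot)=R$ form a group. Since $R$ is polynomial, they form a rational subspace. Choose an integer matrix $V_R$ whose kernel within $\Lambda_S$ is this subspace. The *pieces* of $F$ over $\Gamma$ are the basic weights

$$\chi_S\,\zeta^{V_R\,n}\qquad\text{for all }X,S,R\text{ with }H_{S,R}(0)\ne0,$$

where $\zeta$ is a new tuple of formal variables.

**Lemma 3.3.** *Let $F=Hz^P$ be a weight over $\Gamma=(C,U_C,r)$.*

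1. *If $\mathrm{Exp}_\Gamma(K)$ is solvable in polynomial time for every piece $K$, then so is $\mathrm{Exp}_\Gamma(H^Cz^P)$.*
2. *For every piece $K$, the problem $\mathrm{Sh}_\Gamma(K)$ reduces to $\mathrm{Sh}_\Gamma(F)$.*

*Proof.* (1) Condition on the set $X$ of inner facts present, for which there are constantly many choices. Replacing $H$ by its counter-free part $H^C$ replaces each $H_{S,R}(n(Y))$ in (2) by $H_{S,R}(0)$. On $\Lambda_S$, the vector $V_Rn$ determines $R(n)$. Hence the expectation of each remaining term is obtained from that of a piece by relabeling monomials.

(2) Let $(D,f)$ be an input. Inner facts are null players for $K$, so we may assume that $D$ is outer. For an expression $g(Y)$ in a subset $Y\subseteq D$, write $\langle g(Y)\rangle$ for $\mathrm{Shapley}(f,g)[D]$. This quantity is linear in $g$. Fix the set $X$ from which $K$ arises.

For $S\in\mathcal L$, let $\mathcal T$ be the set of distinct maps $R(v+\cdot)$ on $\Lambda_S$, where $R\in\mathcal P_S$ and $v\in\Lambda_S$ is an integer vector with $0\le v\le n(D)$. This set has polynomial size. For $R'\in\mathcal T$, define a polynomial on $\Lambda_S$ by

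$$G_{R'}(s)=\sum_{R\in\mathcal P_S}\Big\langle\chi_S(Y)\,\big[R(n(Y)+\cdot)=R'\big]\,H_{S,R}(n(Y)+s)\Big\rangle .$$

*Computing the polynomials $G_{R'}$.* We use downward induction on $S$. Since $\langle F_S\rangle=\sum_{R'}G_{R'}(0)z^{R'(0)}$, the induction hypothesis lets us compute Shapley values of $F_{S'}$ on all outer $\Gamma$-databases, for every $S'\supsetneq S$.

Fix a database $Y_0$ of type $S$. Fix also $Y_1,\dots,Y_e$ with $\chi_S(Y_i)=1$ whose vectors $n(Y_i)$ form a basis of $\Lambda_S$. For $k\in\mathbb N^e$, let $Y^k$ be the sum of $Y_0$ and $k_i$ copies of each $Y_i$, and put $s_k=n(Y^k)$.

Call the oracle on $X\cup(D\oplus Y^k)$, with all added facts exogenous. Only the terms of (2) with $S'\supseteq S$ survive. Subtracting those with $S'\supsetneq S$ leaves

$$\sum_{R'\in\mathcal T}G_{R'}(s_k)\,z^{R'(s_k)}.$$

Call $k$ *good* if the exponents $R'(s_k)$ are pairwise distinct. At a good $k$ we can read off every $G_{R'}(s_k)$.

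Let $\delta\ge1$ bound all degrees, and let $k$ range over $\{0,\dots,t-1\}^e$, where $t=\delta(|\mathcal T|^2+1)+1$. By the Schwartz–Zippel lemma, at most a fraction $\delta|\mathcal T|^2/t$ of this grid is not good. A nonzero polynomial of degree at most $\delta$ vanishes on at most a fraction $\delta/t$ of the grid, so it cannot vanish at all good points. Solving a linear system therefore recovers each $G_{R'}$. The induction has constant depth, so it takes polynomial time.

*Extracting the piece.* Let $K=\chi_S\zeta^{Vn}$ with $V=V_{R_0}$. Let $R_i=R_0(v_i+\cdot)$ be the members of $\mathcal P_S$ that are translates of $R_0$, including $R_0$ itself. The vectors $Vv_i$ are distinct. Scaling $V$, we may assume that they are integral.

The polynomials $H_{S,R_i}$ are not all zero. In coordinates on $\Lambda_S$, choose a monomial of the largest total degree that occurs in any of them, and let $h_i$ be its coefficient in $H_{S,R_i}$. Translating the argument does not change these coefficients.

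Let $R'=R_0(u+\cdot)$. Then $R_i(n+\cdot)=R'$ holds exactly when $Vn+Vv_i=Vu$, and no other member of $\mathcal P_S$ contributes to $G_{R'}$. Hence the coefficient of the chosen monomial in $G_{R'}$ equals the coefficient of $\zeta^{Vu}$ in

$$\Big(\sum_ih_i\,\zeta^{Vv_i}\Big)\cdot\langle K\rangle .$$

Every exponent of this product arises from some $R'\in\mathcal T$, so we know the whole product. Its first factor is a fixed nonzero Laurent polynomial, and dividing by it gives $\langle K\rangle$. ∎

### 3.3 General Hardness Result

Let $K=\chi z^P$ be a basic weight over $\Gamma$. For an outer $\Gamma$-database $W$, put $\widehat P(W)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}P(W')$ and

$$w(W)=\begin{cases}z^{\widehat P(W)}&\text{if }\chi(W)=1,\\ 0&\text{if }W\text{ is inclusion-minimal with }\chi(W)=0,\\ 1&\text{otherwise.}\end{cases}$$

Tests are monotone, so Möbius inversion on subsets gives

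$$K(Y)=\prod_{W\subseteq Y}w(W). \tag{3}$$

We call $W$ a *bond* if $w(W)\neq1$. Two distinct facts $f,g$ are *linked* under a marking $U$ if they lie in a bond whose marking agrees with $U$ on all tuples over $C\cup\mathrm{const}(f)\cup\mathrm{const}(g)$. A *chain* is a sequence of outer facts in which consecutive facts are linked under one common marking. The weight $K$ is *rooted* if the facts of every chain have an outer constant in common.

For example, let $K$ be the indicator that neither $R(x),S(x,y)$ nor $S(x,y),T(y)$ has a match. Then $R(a),S(a,b),T(b)$ is a chain, so $K$ is not rooted.

**Theorem 3.4.** *If a basic weight $K$ over $\Gamma$ is not rooted, then $\mathrm{Sh}_\Gamma(K)$ is #P-hard.*

The proof is in Appendix A.

### 3.4 Safety and the Algorithm

**Definition 3.5.** A basic weight $K$ over $(C,U_C,r)$ is *liftable* if $r=0$, or if both of the following hold:

- $K$ is rooted.
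- For a constant $a\notin C$ and every extension $U'$ of $U_C$ to $(C\cup\{a\})^\ell$, all pieces of $K$ over $(C\cup\{a\},U',r-1)$ are liftable.

A weight $Hz^P$ over $\Gamma_0$ is *safe* if all its pieces over all frames $(C,U_C,r_0)$ with $|C|\le\mathrm{width}(H)$ are liftable.

Here weights are moved to a larger set of constants by Lemma 3.1. Up to renaming, the definition involves finitely many frames.

**Proposition 3.6.** *Let $K$ be a basic weight over $\Gamma=(C,U_C,r)$. If $K$ is liftable, then $\mathrm{Exp}_\Gamma(K)$ is solvable in polynomial time. Otherwise, $\mathrm{Sh}_\Gamma(K)$ is #P-hard.*

*Proof.* We use induction on $r$. If $r=0$, there are no outer facts and $K\equiv1$. Let $r\ge1$.

Suppose that $K$ is liftable, and discard the inner facts of the input $D$. Whether two facts are linked is invariant under renaming outer constants, so it can be looked up in a fixed finite table. Split $D$ into the connected components $D_1,\dots,D_t$ of the link relation. Every bond in $D$ lies within one component, so (3) gives $\mathbb EK[D]=\prod_i\mathbb EK[D_i]$.

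Some chain visits all facts of $D_i$, so they share an outer constant $a$. Thus $D_i$ is a database of a frame $(C\cup\{a\},U',r-1)$. The factor $\chi$ of $K$ has no counters, so Lemma 3.3(1) and the induction hypothesis compute $\mathbb EK[D_i]$. All polynomials involved have a fixed number of variables, and their degrees and coefficient lengths are polynomially bounded.

Suppose that $K$ is not liftable. If it is not rooted, apply Theorem 3.4. Otherwise, by induction, $K$ has a hard piece over some frame $\Gamma'=(C\cup\{a\},U',r-1)$. Lemma 3.3(2) shows that $\mathrm{Sh}_{\Gamma'}(K)$ is hard, and every $\Gamma'$-database is a $\Gamma$-database. ∎

*Proof of Theorem 3.2.* Let $F=Hz^P$ be safe. Proposition 3.6 and Lemma 3.3(1) compute the expectation of $H^Cz^P$ for every set $C$ of at most $\mathrm{width}(H)$ constants of the input. By Lemma 3.1(2), $\mathbb EF$ is a signed sum of polynomially many such expectations.

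If $F$ is unsafe, it has a hard piece by Proposition 3.6, and Lemma 3.3(2) applies. Decidability is proved in Appendix B. ∎

### 3.5 A Template for Aggregate Functions

Let $Q=Q_0\times\dots\times Q_m$ be admissible, and let $\vec y$ be a location of length $\ell$, say in $Q_0$. Put $N(D)=|Q_0(D)|$, and let $N_U(D)$ count the answers of $Q_0$ whose $\vec y$-part is marked. A conjunction of connected CQs with a common nonempty head is connected. So, by inclusion–exclusion, $N$ and $N_U$ are integer combinations of counters over $\Gamma_0$.

Let $\alpha\in\{\mathsf{Max},\mathsf{CDist},\mathsf{Avg},\mathsf{Qnt}_q\}$. Multiplying all multiplicities of a bag by $j\ge1$ does not change $\alpha$. For quantiles, this follows from $\lceil\lceil qjn\rceil/j\rceil=\lceil qn\rceil$ and $\lceil(\lfloor qjn\rfloor+1)/j\rceil=\lfloor qn\rfloor+1$. Hence $Q_1,\dots,Q_m$ matter only through the indicator $\psi$ that all of them are nonempty.

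This indicator is a polynomial in tests that ignore marks. By (2), we have $\psi=\sum_Sc_S\chi_S$ with integers $c_S$. Call a type $S$ *active* if $c_S\ne0$ and some database has $\chi_S=1$ and $N>0$. For every $\tau$ localized at $\vec y$,

$$\alpha\circ\tau\circ Q=\sum_{S\text{ active}}c_S\,\chi_S\cdot(\alpha\circ\tau\circ Q_0). \tag{4}$$

If $m=0$, there is a single term, and its $\chi_S$ is 1.

For each active $S$, taking a sum of two databases gives a database of type exactly $S$ with $N>0$. Let $Y_S^-$ be this database with no tuples marked, and let $Y_S^+$ be it with all tuples over its constants marked. Finally, let $A_U(D)$ be the result of applying $\alpha$ to the bag of $N_U(D)$ ones and $N(D)-N_U(D)$ zeros.

A single value function $\tau^*$ can simulate all markings. It returns 1 if the entries of the $\vec y$-part encode pairs $(c_1,U),\dots,(c_\ell,U)$ with a common finite set $U$ that contains $(c_1,\dots,c_\ell)$. Otherwise it returns 0. Given a marked database, rename each constant $c$ to $(c,U)$. Since $Q$ is constant-free, $\alpha\circ\tau^*\circ Q_0$ then computes $A_U$, and $\alpha\circ\tau^*\circ Q$ computes $\psi A_U$.

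**Lemma 3.7.** *Suppose that each active $S$ is assigned a weight $\Psi_S$ over $\Gamma_0$ with the following two properties.*

- *(Upper) For every $\tau$ localized at $\vec y$, given $D$, one can express $\chi_S\cdot(\alpha\circ\tau\circ Q_0)$ on all subsets of $D$ as a linear combination of coefficients of $\Psi_S$ under various markings, in polynomial time.*
- *(Lower) $\mathrm{Sh}(\Psi_S)$ reduces to computing Shapley values of the functions $E\mapsto\chi_S(E)\,A_U(E\oplus Y)$, where $Y$ is a given database of type $S$.*

*If all $\Psi_S$ are safe, then $\mathrm{Sh}(\alpha\circ\tau\circ Q)$ is solvable in polynomial time for every $\tau$ localized at $\vec y$. Moreover, each $\mathrm{Sh}(\Psi_S)$ reduces to $\mathrm{Sh}(\alpha\circ\tau^*\circ Q)$, which is therefore #P-hard if some $\Psi_S$ is unsafe.*

*Proof.* The first claim follows from (4), (Upper) and Theorem 3.2.

For the second, we use downward induction on the active types. For active $S'\supsetneq S$ we can solve $\mathrm{Sh}(\Psi_{S'})$, and hence $\mathrm{Sh}(\chi_{S'}A_U)$ by (Upper). Let $Y$ have type $S$, and use the oracle to compute the Shapley value of $\psi A_U$ on $D\oplus Y$, with $Y$ exogenous. Only the terms of (4) with $S'\supseteq S$ survive. Subtracting those with $S'\supsetneq S$ and dividing by $c_S$ gives the Shapley value required by (Lower). ∎

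In the next two sections, $v_1<\dots<v_t$ are the values of $\tau$ on $Q_0(D)$, and $v_0=0$. The marking $U_j$ consists of the $\vec y$-parts of the answers with value at least $v_j$. The marking $U_j'$ consists of those with value exactly $v_j$.

## 4 Count Distinct, Min, Max

These three aggregate functions lead to the same weights.

**Theorem 4.1.** *Let $Q$ be admissible, let $\vec y$ be a location, and let $\alpha\in\{\mathsf{Min},\mathsf{Max},\mathsf{CDist}\}$. Put $\Psi_S=\chi_S\cdot[N_U>0]$.*

1. *If $\Psi_S$ is safe for every active $S$, then $\mathrm{Sh}(\alpha\circ\tau\circ Q)$ is solvable in polynomial time for every $\tau$ localized at $\vec y$.*
2. *Otherwise, it is $\mathrm{FP}^{\#\mathrm P}$-complete for some two-valued $\tau$ localized at $\vec y$.*

*Proof.* The indicator $[N_U>0]$ is a disjunction of tests, so $\Psi_S$ is a weight. Since $\mathsf{Min}\circ\tau=-\mathsf{Max}\circ(-\tau)$, it suffices to apply Lemma 3.7 to $\mathsf{Max}$ and $\mathsf{CDist}$.

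Property (Upper) follows from

$$\mathsf{Max}\circ\tau\circ Q_0=\sum_{j=1}^t(v_j-v_{j-1})[N_{U_j}>0],\qquad \mathsf{CDist}\circ\tau\circ Q_0=\sum_{j=1}^t[N_{U'_j}>0].$$

For (Lower), the indicator $[N_U(E)>0]$ equals $A_U(E\oplus Y_S^-)$ in the case of $\mathsf{Max}$. In the case of $\mathsf{CDist}$, it equals $A_U(E\oplus Y_S^-)-\frac12A_U(E\oplus Y_S^-\oplus Y_S^+)$. ∎

## 5 Average and Quantile

For these aggregate functions, the weights also record numbers of answers.

**Theorem 5.1.** *Let $Q$ be admissible and let $\vec y$ be a location. For $\alpha=\mathsf{Avg}$, put $\Psi_S=\chi_SN_Uz^N$. For $\alpha=\mathsf{Qnt}_{q_1/q_2}$ with integers $0<q_1<q_2$, put $\Psi_S=\chi_Sz^{L_U}$, where $L_U=q_2N_U-q_1N$.*

1. *If $\Psi_S$ is safe for every active $S$, then $\mathrm{Sh}(\alpha\circ\tau\circ Q)$ is solvable in polynomial time for every $\tau$ localized at $\vec y$.*
2. *Otherwise, it is $\mathrm{FP}^{\#\mathrm P}$-complete for some two-valued $\tau$ localized at $\vec y$.*

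We prove the theorem by verifying the two properties of Lemma 3.7.

### 5.1 Average

The coefficient of $z^k$ in $\Psi_S$ is $\chi_SN_U[N=k]$. Property (Upper) follows from

$$\mathsf{Avg}\circ\tau\circ Q_0=\sum_{j=1}^t\sum_{k=1}^{N(D)}\frac{v_j}{k}\,N_{U'_j}\,[N=k].$$

For (Lower), put $s=N(Y_S^-)>0$, and let $Y$ be the sum of $j$ copies of $Y_S^-$. For $E\subseteq D$,

$$\chi_S(E)\,A_U(E\oplus Y)=\sum_{k=0}^{N(D)}\frac{\chi_S(E)\,N_U(E)\,[N(E)=k]}{k+js}.$$

Taking $j=1,\dots,N(D)+1$ gives a linear system for the Shapley values of the coefficients of $\Psi_S$. Its matrix $\big(1/(k+js)\big)_{j,k}$ is a Cauchy matrix, and hence invertible.

### 5.2 Quantile

Let $q=q_1/q_2$. In a nonempty bag of $N_U$ ones and $N-N_U$ zeros, we have $x_{\lceil qN\rceil}=[L_U\ge0]$ and $x_{\lfloor qN\rfloor+1}=[L_U>0]$. Including the empty bag, this gives

$$A_U=\tfrac12\big([N>0]+\operatorname{sgn}L_U\big).$$

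For a general $\tau$, each order statistic satisfies $x_i=\sum_j(v_j-v_{j-1})[x_i\ge v_j]$. Since $U_1$ marks all answers, $[N>0]=\operatorname{sgn}L_{U_1}$. Property (Upper) now follows from

$$\mathsf{Qnt}_q\circ\tau\circ Q_0=\sum_{j=1}^t\frac{v_j-v_{j-1}}2\big(\operatorname{sgn}L_{U_1}+\operatorname{sgn}L_{U_j}\big).$$

For (Lower), consider the set $\{L_U(Y):\chi_S(Y)=1\}$. It is closed under addition and contains $L_U(Y_S^+)>0$ and $L_U(Y_S^-)<0$. It is therefore a subgroup $\gamma\mathbb Z$ with $\gamma>0$.

Fix two databases with $\chi_S=1$, one with $L_U=\gamma$ and one with $L_U=-\gamma$. Given $s\in\gamma\mathbb Z$, add $O(1+|s|)$ copies of them to $Y_S^-$ to obtain a database $Y$ of type $S$ with $N(Y)>0$ and $L_U(Y)=s$. Then

$$A_U(E\oplus Y)=\tfrac12\big(1+\operatorname{sgn}(L_U(E)+s)\big).$$

If $\chi_S(E)=1$, then $L=L_U(E)$ lies in $\gamma\mathbb Z$. So, for $k\in\gamma\mathbb Z$,

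$$\operatorname{sgn}(L-k+\gamma)-\operatorname{sgn}(L-k)=[L=k]+[L=k-\gamma].$$

We have $|L|\le q_2N(D)$. Starting below this range and increasing $k$, we obtain the Shapley value of each coefficient $\chi_S[L_U=k]$ in turn. This proves Theorem 5.1. ∎

### 5.3 Proof of the Main Theorem

Theorems 3.2, 4.1 and 5.1 settle the pairs $(Q,\vec y)$ for every aggregate function except sum. For sum, consider the weight $F=N_U\prod_{i\ge1}|Q_i(D)|$, which counts the marked answers of $Q$. The query $\mathsf{Sum}\circ\tau\circ Q$ is the sum over $j$ of $v_j$ times $F$ under the marking $U'_j$. Conversely, $\mathsf{Sum}\circ\tau^*\circ Q$ simulates $F$. So Theorem 3.2 applies directly.

Suppose that $Q$ has a free variable. Then it has a finite nonempty set of locations, and constant value functions are localized at each of them. We declare $Q$ safe if all pairs $(Q,\vec y)$ are safe.

If $Q$ is Boolean, then $\alpha\circ\tau\circ Q$ is a constant multiple of the weight $[Q(D)\ne\emptyset]$, and equals it for $\tau\equiv1$. Theorem 3.2 applies again. This proves Theorem 2.1. ∎

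## 6 Hierarchy Is No Longer the Frontier

With self-joins, the criteria of [14] can fail in either direction.

**Proposition 6.1.**

1. *The CQ $Q(x,y,u,v)\leftarrow R(x,y),R(u,y),R(u,v)$ has no redundant atom and is not all-hierarchical. Its Shapley value is nevertheless computable in polynomial time for $\mathsf{Min}$, $\mathsf{Max}$ and $\mathsf{CDist}$, with every localized $\tau$.*
2. *The CQ $Q(w,x,v)\leftarrow T(w,x,y),T(w,u,v)$ is q-hierarchical. Its Shapley value is nevertheless $\mathrm{FP}^{\#\mathrm P}$-complete for $\mathsf{Avg}$ and for every $\mathsf{Qnt}_q$, with some localized $\tau$.*

*Proof.* (1) All variables are free, so no atom is redundant. The variables $y$ and $u$ violate the hierarchy condition. Each fact $R(a,b)$ yields the answer $(a,b,a,b)$, in which all three atoms are mapped to that fact. The set of values of a localized $\tau$ is thus the same as for a single-atom query. That case is tractable by [14, Theorem 4.1].

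(2) The variable $w$ is free and occurs in both atoms, and every other variable occurs in one atom. So $Q$ is q-hierarchical.

When all answers are marked, the weights of Theorem 5.1 become $Nz^N$ and $z^{(q_2-q_1)N}$. The Shapley value of either determines that of $z^N$. (For the constant term in the first case, note that the Shapley values of the indicators $[N=k]$ sum to zero.) By Lemma 3.7, it suffices to show that $\mathrm{Sh}(z^N)$ is hard.

Over the frame $(\{a\},\emptyset,2)$, with no inner facts present, we have

$$N=(\beta_1+n_1)(\beta_2+n_2)+n_3.$$

Here $n_1$ and $n_2$ count the outer constants in the second and third columns of the facts $T(a,\cdot,\cdot)$. The tests $\beta_1$ and $\beta_2$ say that $a$ occurs in these columns, and $n_3$ counts the answers with $w\ne a$. Each $n_i$ is an integer combination of counters.

For the largest type $S$, we have $\chi_S=1$, and $F_S$ in (2) is the single term with exponent $(1+n_1)(1+n_2)+n_3$. The databases $\{T(a,c,a)\}$ and $\{T(a,a,c)\}$ show that $n_1$ and $n_2$ are linearly independent on $\Lambda_S$. A translation that preserves the exponent therefore has $n_1=n_2=0$. So, for the corresponding piece, every set $W$ with $\widehat n_1(W)\ne0$ or $\widehat n_2(W)\ne0$ is a bond.

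Consider the facts $T(a,c,d)$, $T(a,c,d')$ and $T(a,c',d')$. The first two form a set with $\widehat n_1=-1$, and the last two form a set with $\widehat n_2=-1$. This is a chain with no common outer constant. Theorem 3.4 and Lemma 3.3(2) give hardness. ∎

## 7 Concluding Remarks

For constant-free CQs, the Shapley value dichotomies for min, max, count-distinct, average, quantile and sum persist in the presence of self-joins. They are decidable, they hold for each localization atom, and they extend to cross products of unions of connected constant-free CQs.

Several cases remain outside Theorem 2.1. For queries with both constants and self-joins, and for unions of disconnected CQs, the number of answers need not be additive, and Section 3.5 relies on additivity. Has-duplicates is also not covered. Finally, our criterion is given by a recursive procedure, and we have not determined its complexity. A short syntactic description of the frontiers would be valuable, and it might show whether average and quantile still have the same frontier.

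## References

[1] O. Abramovich, D. Deutch, N. Frost, A. Kara, D. Olteanu. Advancing fact attribution for query answering: Aggregate queries and novel algorithms. arXiv:2506.16923, 2025.

[2] C. Berkholz, J. Keppeler, N. Schweikardt. Answering conjunctive queries under updates. PODS, 2017.

[3] M. Bienvenu, D. Figueira, P. Lafourcade. When is Shapley value computation a matter of counting? Proc. ACM Manag. Data 2(2), 2024.

[4] A. Bulatov, M. Grohe. The complexity of partition functions. Theoret. Comput. Sci. 348, 2005.

[5] H. Chen, S. Mengel. Counting answers to existential positive queries: A complexity classification. PODS, 2016.

[6] N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. J. ACM 59(6), 2012.

[7] M. Dyer, C. Greenhill. The complexity of counting graph homomorphisms. Random Structures & Algorithms 17, 2000.

[8] M. Freedman, L. Lovász, A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. J. Amer. Math. Soc. 20, 2007.

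[9] B. Kenig, D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. PODS, 2021.

[10] E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. Log. Methods Comput. Sci. 17(3), 2021.

[11] G. Owen. Multilinear extensions of games. Management Science 18, 1972.

[12] C. Ré, D. Suciu. The trichotomy of HAVING queries on a probabilistic database. VLDB J. 18, 2009.

[13] L. S. Shapley. A value for $n$-person games. In Contributions to the Theory of Games II, 1953.

[14] C. Standke, B. Kimelfeld. Tractability frontiers of the Shapley value for aggregate conjunctive queries. arXiv:2509.13565, 2025.

## Appendix A. Proof of the General Hardness Result

We first identify a family of hard spin systems. We then show that every basic weight that is not rooted simulates one of them.

### A.1 Hard Spin Systems

We use the following case of the theorem of Bulatov and Grohe.

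**Theorem A.1 ([4]).** *Let $B$ be a fixed symmetric $k\times k$ matrix with positive rational entries and rank at least two. Given a multigraph $(V,E)$, it is #P-hard to compute*
$$\sum_{\sigma:V\to\{1,\dots,k\}}\ \prod_{uv\in E}B_{\sigma(u)\sigma(v)}.$$

**Lemma A.2.** *Let $\mathbb K\subset\mathbb C$ be a cyclotomic field, and let $\mathcal A,\mathcal B$ be finite sets. Let $\lambda\in\mathbb K^{\mathcal A}$ and $\lambda'\in\mathbb K^{\mathcal B}$ each have a nonzero sum over every nonempty set of indices. Let $M\in\mathbb K^{\mathcal A\times\mathcal B}$ have no zero entry, and suppose that $(|M_{ab}|)$ has rank at least two. Then, given a bipartite multigraph $\mathcal G$ without isolated vertices, it is #P-hard to compute*

$$Z(\mathcal G)=\sum_\sigma\ \prod_{u\text{ left}}\lambda_{\sigma(u)}\prod_{v\text{ right}}\lambda'_{\sigma(v)}\prod_{\text{edges }uv}M_{\sigma(u)\sigma(v)},$$

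*where $\sigma$ maps left vertices to $\mathcal A$ and right vertices to $\mathcal B$.*

*Proof.* Isolated vertices contribute known factors, so we may allow them. Call a finite set of functions of one or two spins *available* if the analogous sum reduces to $Z$. In that sum, the vertex weights remain, and any list of occurrences of these functions replaces the edge factors. The set $\{M\}$ is available. An available set can be extended by:

- (a) a product of its members, with some arguments summed out against their vertex weights;
- (b) $h\circ\Phi$, where $\Phi$ is a nowhere-zero member and $h$ is a homomorphism to $\mathbb K^*$ from the multiplicative group generated by the values of $\Phi$;
- (c) $[\Phi=\min\Phi]$, where $\Phi$ is a member with positive real values.

Rule (a) is the substitution of a gadget. For (b) and (c), suppose that the new function occurs $t$ times, and replace each occurrence by $j$ copies of $\Phi$. The sum becomes $\sum_\gamma c_\gamma\gamma^j$, where $\gamma$ ranges over the polynomially many products of $t$ values of $\Phi$. Varying $j$ gives a Vandermonde system for the $c_\gamma$. The desired sum is $\sum_\gamma c_\gamma h(\gamma)$ in case (b), and $c_{(\min\Phi)^t}$ in case (c).

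Write $a\sim a'$ if rows $a$ and $a'$ of $(|M_{ab}|)$ are proportional. There are at least two classes. For an integer $s\ge1$, put

$$\Theta(a,a')=\sum_b\lambda'_b\,|M_{ab}/M_{a'b}|^{2s},\qquad B(a,a')=|\Theta(a,a')\,\Theta(a',a)|^2 .$$

The function $B$ is symmetric. It is unchanged by scaling rows, so it depends only on the classes of its arguments. If $a\sim a'$, it equals $B_0=|\sum_b\lambda'_b|^4>0$.

If $a\not\sim a'$, let $\eta_+>\eta_-$ be the largest and smallest of the ratios $|M_{ab}/M_{a'b}|$. No nonempty subset of the $\lambda'_b$ sums to zero, so $B(a,a')$ is asymptotic to a positive multiple of $(\eta_+/\eta_-)^{4s}$ as $s$ grows. Fix $s$ so large that $B(a,a')>B_0$ whenever $a\not\sim a'$.

Now $B$ is available by (a) and (b), and $[a\sim a']$ is available by (c). By (a), so is the nowhere-zero function $a\mapsto\sum_{a'\sim a}\lambda_{a'}$, and by (b), so is its reciprocal. Placing this reciprocal at every vertex cancels the vertex weights and leaves a plain sum over assignments of classes.

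The values of $B$ generate a free abelian group. Hence some homomorphism $h$ to the integer powers of 2 separates $B_0$ from another value of $B$. On classes, $h\circ B$ is a positive rational symmetric matrix with a constant diagonal and a different off-diagonal entry. It has rank at least two, and Theorem A.1 applies. ∎

### A.2 A Long Gadget

For the rest of this appendix, $K=\chi z^P$ is a basic weight over $\Gamma=(C,U_C,r)$ that is not rooted. Two facts are *adjacent* if they share an outer constant. Let $\rho$ be twice the largest number of atoms in a test or counter of $K$.

**Bonds are connected and have diameter at most $\rho$.** A minimal set with $\chi=0$ is the image of a test. Suppose instead that $\widehat P(W)\ne0$. Then, for some counter $\varphi$ and tuple $\vec t$, the alternating sum of $[\vec t\in\varphi(W')]$ over $W'\subseteq W$ is nonzero. So this indicator depends on every fact of $W$. Every fact of $W$ therefore lies in an image of $\varphi$ within $W$ that yields the answer $\vec t$. These images are connected, and they all contain the first entry of $\vec t$.

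**Unfolding a chain.** Take a chain $f_0,\dots,f_k$ with no common outer constant. Traverse it back and forth, making $t$ passes, to get a chain $f_0,\dots,f_{tk}$. Any $2k$ consecutive facts include a full pass, so they have no common outer constant.

For $i=1,\dots,tk$, take a bond that witnesses the link between $f_{i-1}$ and $f_i$, and make a copy $W_i$ of it that fixes $C$. For $i>1$, identify its copy of $f_{i-1}$ with the one in $W_{i-1}$, and make all its other outer constants fresh. By the definition of links, the marks agree on the tuples over the shared constants. So $G=\bigcup_iW_i$ is an outer $\Gamma$-database in which every $W_i$ is a bond.

If an outer constant occurs in $W_i$ and $W_j$ with $i<j$, then its original occurs in all of $f_i,\dots,f_{j-1}$. Hence $j-i<2k$. Let $f$ and $g$ be the copies of $f_0$ and $f_{tk}$. Their distance in $G$ is at least $(tk-1)/(2k)$. Fix $t$ so that this distance exceeds $2\rho+2$.

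**Roots of unity.** Choose an integer vector $e$ such that $e\cdot\widehat P(W_i)\ne0$ whenever $\chi(W_i)=1$. Let $\nu$ be a positive multiple of 4 that exceeds the absolute values of these numbers. Put $\omega=\exp(2\pi\mathrm i/\nu)$ and $\mathbb K=\mathbb Q(\omega)$.

From now on, we substitute $z_j=\omega^{e_j}$ in $K$ and $w$. It suffices to prove hardness after this substitution. Equation (3) still holds, and $w(W_i)\ne1$ for all $i$.

**Irreducibility.** Keep each fact $h\in G$ independently with probability $x_h$, and let $\Xi(x)$ be the expectation of $K$. We claim that this multilinear polynomial is irreducible over $\mathbb K$ and depends on every variable.

Otherwise, there is a partition $G=G_1\cup G_2$ into nonempty parts such that $\Xi$ is a polynomial in the variables of $G_1$ times a polynomial in those of $G_2$. Since $K(\emptyset)=1$, this gives

$$K(Y)=K(Y\cap G_1)\,K(Y\cap G_2)\qquad\text{for all }Y\subseteq G.$$

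The $W_i$ cover $G$ and consecutive ones overlap, so some $W_i$ meets both parts. If $\chi(W_i)=0$, then for $Y=W_i$ the left side vanishes, while by minimality the right side does not. If $\chi(W_i)=1$, the factorization gives

$$w(W_i)=\prod_{W'\subseteq W_i}K(W')^{(-1)^{|W_i\setminus W'|}}=1.$$

Both cases are contradictions, which proves the claim.

Write $\Xi_f,\Xi_g,\Xi_{fg}$ for the partial derivatives with respect to $x_f$ and $x_g$. The irreducible polynomial $\Xi$ divides neither $\Xi_f$ nor $\Xi_g$, since both are nonzero and of smaller degree. Therefore

$$\Xi\,\Xi_{fg}\neq\Xi_f\,\Xi_g. \tag{5}$$

### A.3 From the Gadget to a Spin System

Put $C_f=C\cup\mathrm{const}(f)$, and let $I_f$ be the set of facts of $G$ whose constants all lie in $C_f$. Define $C_g$ and $I_g$ likewise, and put $G^\circ=G\setminus(I_f\cup I_g)$. Let $G_f$ and $G_g$ consist of the facts of $G^\circ$ within distance $\rho+1$, in $G$, of $f$ and of $g$ respectively.

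The distance between $f$ and $g$ has three consequences. The sets $G_f$ and $G_g$ are disjoint. No fact of $G_f$ is adjacent to $g$, and no fact of $G_g$ is adjacent to $f$. Every fact of $G^\circ$ has a constant outside $C_f\cup C_g$.

**Characters.** A *pendant* at $f$ is a $\Gamma$-database that has the marks of $G$ on $C_f^\ell$ and in which every fact has a constant outside $C_f$. Pendants are closed under subsets and under sums over $C_f$, and $G_f$ is a pendant.

A *character* at $f$ is a function on pendants of the form $\prod_\beta(1-\beta)\cdot\omega^{n'}$. Here the $\beta$ are tests over $C_f$, and $n'$ is an integer combination of counters over $C_f$. We identify characters that agree on all pendants. A character is 1 on $\emptyset$ and is multiplicative under sums over $C_f$. If it vanishes on a pendant, it vanishes on all larger ones.

Let $X\subseteq I_f$, and let $Y$ be a pendant. By Lemma 3.1, $K(X\cup Y)$ depends only on $X$, on finitely many tests over $C_f$, and on the residues modulo $\nu$ of finitely many counters over $C_f$. The functions $1$ and $1-\beta$ span all functions of a bit $\beta$. The functions $n\mapsto\omega^{jn}$ span all functions of a residue $n$. Hence there is a finite expansion in characters,

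$$K(X\cup Y)=\sum_a\lambda_a(X)\,a(Y),\qquad\lambda_a(X)\in\mathbb K. \tag{6}$$

The same holds at $g$, with characters $b$ and coefficients $\lambda'_b$.

**The database of a graph.** Fix pendants $\Pi$ at $f$ and $\Pi'$ at $g$, to be chosen later. Given a bipartite multigraph $\mathcal G$, build a database $D_{\mathcal G}$ as follows.

- Each left vertex gets its own copy of the constants $C_f\setminus C$, together with copies of $I_f$ and $\Pi$.
- Each right vertex likewise gets copies of $C_g\setminus C$, $I_g$ and $\Pi'$.
- Each edge gets a copy of $G^\circ$ that uses the constants of its two endpoints.

All copies fix $C$, use fresh constants elsewhere, and carry their marks. Any two copies agree on the marks over their common constants, so $D_{\mathcal G}$ is a $\Gamma$-database.

The *star* $D_v$ of a left vertex $v$ consists of its copies of $I_f$ and $\Pi$ and the copies of $G_f$ on its edges. Stars of right vertices are defined symmetrically. Distinct stars are disjoint.

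Every bond $W\subseteq D_{\mathcal G}$ lies in one star or in one edge copy. Indeed, if $W$ contains none of the constants assigned to vertices, then connectivity confines it to one pendant or one edge copy. Otherwise, some fact of $W$ contains a constant of a vertex $v$, say a left one. Follow a path of length at most $\rho$ from that fact. Until the path meets a constant of another vertex, each of its facts lies in the copy of $I_f\cup\Pi$ at $v$, or is the copy, on an edge at $v$, of a fact within distance $\rho+1$ of $f$. None of these facts contains a constant of another vertex. Thus $W\subseteq D_v$.

For $Y\subseteq G^\circ$, let $w^\circ(Y)$ be the product of $w(W)$ over the sets $W\subseteq Y$ that are contained in neither $G_f$ nor $G_g$. By (3), every $Y\subseteq D_{\mathcal G}$ satisfies

$$K(Y)=\prod_{\text{vertices }v}K(Y\cap D_v)\prod_{\text{edges }\varepsilon}w^\circ(Y_\varepsilon),$$

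where $Y_\varepsilon\subseteq G^\circ$ is the part of $Y$ on the edge $\varepsilon$.

Keep each copy of $h\in G$ with probability $x_h$, and each pendant fact with probability $p$. Expand every star by (6), and use the multiplicativity of characters and independence. The expectation of $K$ becomes a sum $Z(\mathcal G)$ as in Lemma A.2, with characters as spins. Its vertex weights are

$$\lambda_a(x)\,\mathbb Ea[\Pi]\qquad\text{and}\qquad\lambda'_b(x)\,\mathbb Eb[\Pi'], \tag{7}$$

where $\lambda_a(x)$ is the expectation of $\lambda_a(X)$, and likewise for $\lambda'_b(x)$. Its edge weight $M_{ab}(x)$ is the expectation, over $Y\subseteq G^\circ$, of

$$a(Y\cap G_f)\,w^\circ(Y)\,b(Y\cap G_g). \tag{8}$$

Discard the characters for which $\lambda_a(x)$ or $\lambda'_b(x)$ is the zero polynomial.

**A nonzero minor.** For a single edge and empty pendants, $D_{\mathcal G}=G$, so $\Xi=\sum_{a,b}\lambda_aM_{ab}\lambda'_b$. Suppose that $M$ had rank at most one over the field $\mathbb K(x_h:h\in G^\circ)$. Then $\Xi$ would be a product of a rational function free of $x_g$ and a rational function free of $x_f$. This contradicts (5). So there are characters $a_1,a_2,b_1,b_2$ for which

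$$\Delta=M_{a_1b_1}M_{a_2b_2}-M_{a_1b_2}M_{a_2b_1}$$

is a nonzero polynomial.

### A.4 Choosing the Probabilities

We may use only the probabilities $0$, $p$ and $1$, which correspond to deleted, endogenous and exogenous facts. As in [9, Lemma 1.1], we use that a nonzero polynomial of degree at most two in each variable is nonzero at some point with coordinates in $\{0,\frac12,1\}$.

**Edges.** Let $\Omega\subseteq G^\circ$ be minimal such that $\Delta$ remains nonzero when the variables outside $\Omega$ are set to zero. All entries of $M$ equal 1 at the origin, so $\Omega\ne\emptyset$. Choose a point of $\{0,\frac12,1\}^\Omega$ at which $\Delta\ne0$. By minimality, it has no zero coordinate. Replace each coordinate $\frac12$ by $p$. If there is none, replace one coordinate 1 by $p$.

Now $\Delta$ is a nonzero polynomial in $p$, and the facts of $G^\circ$ with probability 1 form a proper subset $J\subsetneq\Omega$. By minimality of $\Omega$, we have $\Delta=0$ at $p=0$.

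At $p=0$, the entry $M_{ab}$ equals (8) evaluated at $J$. If (8) vanishes at $J$, it vanishes at every superset of $J$, and then $M_{ab}$ is the zero polynomial. Suppose that one of the four entries in $\Delta$ vanished at $p=0$. Then both products in $\Delta$ would vanish there, so both would vanish identically. This is impossible. Hence all four entries are nonzero at $p=0$, and

$$\theta(p)=\frac{M_{a_1b_1}M_{a_2b_2}}{M_{a_1b_2}M_{a_2b_1}}$$

satisfies $\theta(0)=1$ and $\theta\not\equiv1$. In particular, $\theta$ is not constant, and $w^\circ(J)\ne0$.

**Vertices.** Choose probabilities in $\{0,p,1\}$ on $I_f$ so that $\lambda_{a_1}\lambda_{a_2}$ remains a nonzero polynomial. Do the same on $I_g$ for $\lambda'_{b_1}\lambda'_{b_2}$.

Let $\mathcal A$ be the set of characters $a$ with $\lambda_a\not\equiv0$ and $a(J\cap G_f)\ne0$, and define $\mathcal B$ symmetrically. These sets contain $a_1,a_2$ and $b_1,b_2$ respectively. If $\mathcal G$ has no isolated vertices, no other character contributes to $Z(\mathcal G)$. On $\mathcal A\times\mathcal B$, every entry $M_{ab}$ is a nonzero polynomial.

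**Pendants.** For each pair $a\ne a'$ in $\mathcal A$, take a minimal pendant $Y$ with $a(Y)\ne a'(Y)$, and make all its facts endogenous. By minimality,

$$\mathbb Ea[Y]-\mathbb Ea'[Y]=p^{|Y|}\big(a(Y)-a'(Y)\big)\ne0.$$

The expectation of every character on $Y$ equals 1 at $p=0$. So the ratio $\mathbb Ea[Y]/\mathbb Ea'[Y]$ is not constant. Let $Y_1,Y_2,\dots$ be these finitely many pendants, and choose such pendants for $\mathcal B$ too.

A nonconstant rational function has modulus different from 1 on a dense open subset of $\mathbb C$. We can therefore fix $p_0\in\mathbb Q(\mathrm i)\subseteq\mathbb K$ with two properties:

- On $\mathcal A$ and $\mathcal B$, all $\lambda_a$, $\lambda'_b$ and $M_{ab}$ are nonzero at $p_0$, as are the expectations of all characters on the chosen pendants.
- The function $\theta$ and all the ratios above have modulus different from 1 at $p_0$.

Let $\Pi$ be the sum of $k_j$ copies of each $Y_j$. At $p_0$,

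$$\log|\mathbb Ea[\Pi]|=\sum_jk_j\log|\mathbb Ea[Y_j]|.$$

For different $a\in\mathcal A$, these are different linear forms in the $k_j$. Choose positive integers $k_j$ at which they take pairwise distinct values, and multiply all $k_j$ by a large integer. Then, in every nonempty set of left weights (7), one weight exceeds in modulus the sum of the others. So no such set sums to zero. Choose $\Pi'$ in the same way.

All these choices are independent of $\mathcal G$. Since $|\theta(p_0)|\ne1$, the matrix $(|M_{ab}(p_0)|)$ has rank at least two. Evaluating the polynomial $\mathbb EK[D_{\mathcal G}]$ at $p_0$ therefore solves a problem that is hard by Lemma A.2. Thus $\mathrm{Exp}_\Gamma(K)$ is #P-hard.

### A.5 From Expectations to Shapley Values

Since $w(W_1)\neq1$, the weight $K$ is not identically 1. Let $Y$ be a minimal outer database with $K(Y)=\kappa\ne1$. Make one of its facts endogenous and the others exogenous, so that $\mathbb EK[Y]=1+(\kappa-1)p$.

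Let $D$ be an outer $\Gamma$-database with $n$ endogenous facts, and let $h$ be one of them. The polynomial $\delta=\mathbb EK[D^{+h}]-\mathbb EK[D^{-h}]$ has degree less than $n$. By (1) and multiplicativity, the Shapley value of $h$ in the sum of $D$ and $j$ copies of $Y$ is

$$\int_0^1\big(1+(\kappa-1)p\big)^j\,\delta(p)\,dp .$$

The values for $j=0,\dots,n-1$ determine the moments $\int_0^1p^j\delta(p)\,dp$ for $j<n$. These determine $\delta$, because the Hilbert matrix is invertible. Finally, $\mathbb EK[D]=\mathbb EK[D^{-h}]+p\,\delta$, so removing the endogenous facts one at a time computes $\mathbb EK[D]$.

Hence $\mathrm{Exp}_\Gamma(K)$ reduces to $\mathrm{Sh}_\Gamma(K)$, which proves Theorem 3.4. ∎

## Appendix B. Decidability of Safety

By Definition 3.5, it suffices to compute pieces and to decide rootedness. Both rest on a bound on the size of witnesses.

**Lemma B.1.** *Given finitely many $C$-patterns, one can compute a bound with the following property. If a rational linear combination $H$ of their answer counts is nonzero on $D$, then it is nonzero on a database $D'$ whose size is within the bound. Moreover, $D'$ has the same inner facts and the same marks on $C^\ell$ as $D$, and each fact of $D'$ is a copy of a fact of $D$ under a renaming that fixes $C$.*

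*Proof.* We may clear denominators. By Lemma 3.1(2), $H^{C'}(D)\ne0$ for some $C'\supseteq C$ with $|C'\setminus C|\le\mathrm{width}(H)$. Rewrite $H$ over $C'$, and let $X$ be the set of facts of $D$ inside $C'$.

The counter-free part $H^{C'}$ depends only on $X$ and on the tests. Keeping one image of each test that holds gives a set $Y^*\subseteq D\setminus X$ of bounded size with $H^{C'}(X\cup Y^*)\ne0$.

Apply the expansion (2), with no formal variables, to the class of all sums over $C'$ of subsets of $Y^*$. On this class,

$$H(X\cup Y)=\sum_S\chi_S(Y)\,\widetilde H_S(n(Y)),\qquad H^{C'}(X\cup Y)=\sum_S\chi_S(Y)\,\widetilde H_S(0),$$

where each $\widetilde H_S$ is a polynomial on $\Lambda_S$. Some $\widetilde H_S$ is therefore nonzero. Take a maximal such $S$. Then $H(X\cup Y)=\widetilde H_S(n(Y))$ whenever $Y$ has type $S$.

Form the databases $Y^k$ as in the proof of Lemma 3.3. Here $Y_0$ needs at most one summand per test, and $Y_1,\dots,Y_e$ can be chosen among the subsets of $Y^*$. The value $H(X\cup Y^k)$ is a nonzero polynomial in $k$, of degree at most a computable $\delta$. So it is nonzero for some $k\in\{0,\dots,\delta\}^e$, and we take $D'=X\cup Y^k$. All bounds used depend only on $C$ and the patterns. ∎

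Up to renaming and irrelevant marks, there are finitely many databases of bounded size, so they can be searched exhaustively.

**Computing pieces.** Every type in $\mathcal L$ is realized by a database consisting of one image per test that holds. Hence $\mathcal L$ is computable.

Suppose that a linear form $c$ vanishes on $n(Y)$ for all sufficiently small outer $\Gamma$-databases $Y$ with $\chi_S(Y)=1$. Lemma B.1, applied to $\chi_S\cdot c(n)$, shows that it vanishes on all of $\Lambda_S$. So $\Lambda_S$ is spanned by the vectors of these small databases. The maps $H_{S,R}$ are then computable, and so is $V_R$, whose kernel in $\Lambda_S$ consists of the directions in which the derivative of $R$ vanishes identically.

**Computing links.** Fix distinct outer facts $f,g$ allowed by $\Gamma$, and fix the marks over $C'=C\cup\mathrm{const}(f)\cup\mathrm{const}(g)$. Bonds with $\chi=0$ have bounded size and can be enumerated. For the other bonds, let $Y$ be an outer $\Gamma$-database with these marks that contains neither $f$ nor $g$, and consider

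$$\chi(Y\cup\{f,g\})\cdot\Big(P(Y\cup\{f,g\})-P(Y\cup\{f\})-P(Y\cup\{g\})+P(Y)\Big). \tag{9}$$

The second factor is the sum of $\widehat P(W)$ over all $W$ with $\{f,g\}\subseteq W\subseteq Y\cup\{f,g\}$. So, if (9) is nonzero, some bond with $\chi=1$ contains $f$ and $g$. Conversely, a minimal such bond $W$ makes (9) nonzero at $Y=W\setminus\{f,g\}$.

Each coordinate of (9) is a $C'$-polynomial in $Y$. Lemma B.1, applied over $C'$, bounds the size of a witness $Y$. Hence the link relation is computable.

**Deciding rootedness.** The *state* of a chain consists of its last fact $h$, the marks over $C\cup\mathrm{const}(h)$, and the set of outer constants common to all its facts. Up to renaming there are finitely many states, and the transitions along links are computable. In an initial state, the common set consists of all outer constants of $h$.

Every path from an initial state is realized by a chain, because new constants can be chosen fresh at each step, so that marks never conflict. Thus $K$ is rooted exactly when no state with an empty common set is reachable. This completes the proof of Theorem 3.2. ∎
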